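# Locally Near-Optimal Algorithms for Exact Top-k and Iceberg Queries in Distributed Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that occurrences of items are scattered over $n$ nodes, each linked to a coordinator. The coordinator wants the exact set of the $k$ most frequent items, or of all items whose count reaches a threshold. We give a randomized algorithm whose expected communication, on every input with global histogram $y$, is at most an explicit quantity $\Phi(y)$, up to polylogarithmic factors. We also prove a matching local lower bound, provided that $n\ge5$ and $y$ occupies at most half of the universe. Every bounded-error protocol, even a fully interactive one designed for $y$, needs $\Phi(y)$ bits, up to such factors, on some split of a relabeled and perturbed copy of $y$. Near a Zipf histogram whose $k$-th count is at least $n$, the complexity is $\tilde\Theta(n+kn^{2/3})$, while deterministic protocols need $\Omega(nk)$ once $n$ exceeds a polylogarithmic bound. We find the exponent for every Zipf parameter. The general bounds also cover frequency estimation with additive or relative error.**

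## I. Introduction

Take $n$ nodes, each storing counts of items. Two basic requests on such data are the *top-$k$ query*, which asks for the $k$ items with the largest total counts, and the *iceberg query*, which asks for all items whose total count reaches a threshold. A search engine ranking keywords poses the first, and an operator looking for overloaded destinations poses the second.

Exact answers are expensive in the worst case, because many items may be nearly tied. Skewed data has few near-ties, so the useful question is what an exact answer costs for a given frequency distribution. Huang, Yi, Liu and Chen [13] expected their instance-optimal sampling function to help with top-$k$ queries, but found the gain hard to quantify. They also stressed that their optimality holds only within one sampling framework. We show that a form of their function governs the cost of exact queries, among all protocols.

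### A. Problem definition

Item $i\in[u]$ has a nonnegative integer *local count* $x_{i,j}$ at node $j$, and *global count* $y_i=\sum_jx_{i,j}$. We call $y$ the *histogram*. Let $N=\sum_iy_i\ge1$ and $L=10+\lceil\log_2(nuN)\rceil$. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors $L^{O(1)}$, and a *word* is $O(L)$ bits.

We use the coordinator model [4]. In each step the coordinator sends a bit to one node, asks one node for a bit, or stops with an answer. A node sees only its input, its own link, and the public coins. The *cost* on an input is the expected number of bits sent in both directions. A protocol is *valid* if it is correct with probability at least $2/3$ on every input.

We treat two kinds of queries. Each has a *threshold* $\tau$, below which an item need not be noticed. Each also assigns to item $i$ a *gap* $d_i$, which says how accurately $y_i$ must be known.

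*Top-$k$ queries.* Let $y_{(1)}\ge y_{(2)}\ge\cdots$ be the sorted counts, and assume $y_{(k)}\ge1$. The answer is a set of $k$ items with the largest counts, with ties broken arbitrarily. We set
$$\tau=y_{(k)},\qquad d_i=1+\max\{y_i-y_{(k+1)},\;y_{(k)}-y_i\}.$$

*Interval queries.* A family of intervals covering the nonnegative integers is given. The answer assigns to every item an interval of the family containing $y_i$. Let $\tau$ be the least positive integer that shares no interval with $0$; we assume that it exists. Then $[0,\tau-1]$ belongs to the family and serves as the default answer. Let $d_i$ be the least integer $d\ge1$ such that no interval contains both $\max\{y_i-d,0\}$ and $y_i+d$.

The iceberg query uses the two intervals $[0,\tau-1]$ and $[\tau,\infty)$. Estimation with additive error $E$ uses all intervals $[v,v+2E]$. Estimation with relative error above a threshold uses $[0,\tau-1]$ and the intervals $[v,(1+\varepsilon)v]$ for $v\ge\tau/2$.

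Both kinds of queries satisfy
$$\tau-y_i\le d_i\le1+\max\{y_i,\tau\}.\tag{1}$$

### B. Preliminaries and previous results

In the framework of Zhao et al. [23], a node reports each local count with a probability that depends on its size. Define
$$g(z;\Delta,\ell)=\min\{1,\;nz^2/\Delta^2,\;z\ell/\Delta^2\}.$$
Huang et al. [13] proved that $g(z;\varepsilon N,N)$ is an instance-optimal sampling function for additive error $\varepsilon N$. It sends $O(\min\{\sqrt n/\varepsilon,1/\varepsilon^2\})$ pairs. Woodruff and Zhang [20] later proved a worst-case lower bound of the same order for arbitrary protocols.

For exact top-$k$ queries, the threshold algorithm [10] and TPUT [8] fetch at least $k$ entries from every node that has that many. TPUT is instance-optimal on a restricted class of inputs, with ratio $O(n^2)$, or $O(n^{3/2})$ for Zipf lists. Hübschle-Schneider, Sanders and Müller [15] select candidates by sampling and count them exactly, which gives exact answers on skewed data. In our model, counting $k$ candidates at every node takes $nk$ words.

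One could instead make $\varepsilon$ small enough to separate the $k$-th item from the next. For $y_i\propto1/i$ this needs $\varepsilon=O(1/k^2)$. Thus, for such data and $k\ge\sqrt n$, none of these methods gives a bound below $nk$.

### C. Our results

For an integer $z\ge1$ and $0<p\le1$, let
$$w_i(z)=\min\{n,\lfloor y_i/z\rfloor\},\qquad P(z)=\sum_iw_i(z),$$
$$A(z,p)=\big|\{i:\ y_i\ge\tau/2,\ g(z;d_i,y_i)\ge p\}\big|.$$
Here $P(z)$ bounds the number of local counts of size at least $z$. The number $A(z,p)$ counts the items for which local counts of that size must be sampled at rate $p$ or more. Our cost measure is $\Phi(y)=n+D+R$, where
$$D=\sum_{i:\,y_i>\tau/(2n)}\min\{n,y_i/\tau\},\qquad R=\max_{z,p}\;p\cdot\min\{nA(z,p),\,P(z)\}.$$
The term $D$ pays for discovering the relevant items, and $R$ pays for resolving those with small gaps. Note that at most $2D$ items have $y_i\ge\tau/2$.

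In Section III we give an algorithm that knows nothing about $y$ and has cost $\tilde O(\Phi(y))$, however $y$ is split among the nodes.

No lower bound of this form can hold for a single input, because a protocol can guess the input and check its guess [13]. We therefore let the competing protocol know the histogram approximately. Put
$$e_i=d_i+4L\sqrt{\min\{n,y_i\}}.$$
An input is *near* $y$ if, after permuting the item labels, its histogram $y'$ satisfies
$$y_i/2\le y'_i\le2y_i\quad\text{and}\quad|y'_i-y_i|\le e_i/4\qquad\text{for all }i.\tag{2}$$
Thus each count keeps its order of magnitude. It moves by at most a quarter of its gap, plus a term no larger than ordinary sampling noise, up to the factor $L$.

Our main result is in Section IV. If $n\ge5$ and at most $u/2$ entries of $y$ are positive, then *every* valid protocol has cost $\tilde\Omega(\Phi(y))$ on some input near $y$. So the cost of our algorithm at $y$ is at most a polylogarithmic factor above the best guarantee that any protocol can give near $y$. Section VI shows that this lower bound fails without perturbation.

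In Section V we take $y_i\propto i^{-\alpha}$ with $y_k\ge n$. The complexity of the top-$k$ query on inputs near $y$ is $\tilde\Theta(n+kn^{\gamma})$, where
$$\gamma=\max\left\{\frac1\alpha-1,\;\frac2{\alpha+2},\;\frac{\alpha+1}{\alpha+2}\right\}.$$
The exponent is smallest at $\alpha=1$, where it equals $2/3$. To see where this value comes from, ignore logarithms. Sampling to relative accuracy $\eta$ costs $k/\eta^2$ and leaves $\eta k$ items undecided. Asking all nodes about them costs $n\eta k$, and the two costs balance at $\eta=n^{-1/3}$. The lower bound shows that sketching, hashing and further interaction cannot improve the exponent.

## II. Related Work

Approximate top-$k$ queries were studied in [17, 19], and sampling the nodes was proposed as an optimization in [18]. Frequency estimation by sampling has been extended to continuous tracking [14] and to $\ell_p$ heavy hitters [12]. Ye and Fan [22] determine the worst-case cost of aggregating sparse histograms under $\ell_1$ error. Wu et al. [21] adapt the size of a sketch to the histogram. We know of no earlier lower bound for exact queries that applies to each histogram and to arbitrary protocols.

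Our notion of optimality combines invariance under relabeling [1] with the local minimax approach of statistics; see, e.g., [7]. Our algorithm retires items in the manner of elimination algorithms for bandits [6, 9].

The lower bound uses several known ideas. Hellinger distance and cut-and-paste come from [2], and the conditioning in Lemma 4.3 comes from [3]. Charging both what a node reveals and what it learns follows [4]. Lemma 4.4 is a variant of the distributed data processing inequality of [5], which builds on [16]. Disjointness was combined with approximate counting in [20]. Our contribution is to identify $\Phi$ and to construct hard inputs attaining it near any given histogram.

## III. An Adaptive Sampling Algorithm

We first show that measuring to constant relative accuracy costs no more than discovery.

*Lemma 3.1:* If $\ell=\Omega(\tau)$ and $\Delta=\Omega(\ell)$, then for all $z\ge1$ and $a\ge0$,
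$$g(z;\Delta,\ell)\cdot\min\{na,P(z)\}=O(a+D).$$

*Proof:* We have $g(z;\Delta,\ell)=O(g(z;\tau,\tau))$. If $z\le\tau/(2n)$, then $g(z;\tau,\tau)\le1/n$ and the product is $O(a)$. Otherwise every item contributing to $P(z)$ has $y_i>\tau/(2n)$, and
$$g(z;\tau,\tau)\,w_i(z)\le\min\{1,z/\tau\}\,w_i(z)\le\min\{n,y_i/\tau\}.\qquad\blacksquare$$

*Measuring a set of items.* For each power of two $z\le N$, *bucket* $(j,z)$ contains the items with $z\le x_{i,j}<2z$. Initially the coordinator learns $N$ and all bucket sizes, and announces $N$. This takes $\tilde O(n)$ bits. Let $\kappa=140L$.

The procedure Measure$(S,\Delta,\ell)$ takes a set $S$ of items and numbers $0<\Delta\le\ell$. The coordinator selects each bucket $(j,z)$ independently with probability
$$p_z=\min\{1,\;\kappa(1/n+g(z;\Delta,\ell))\}.$$
It then learns the local counts of the items of $S$ in each selected bucket. If $S$ is smaller than the bucket, it sends $S$ to the node and receives these counts. Otherwise the node sends the whole bucket. The estimate $\hat y_i$ is the sum of $x_{i,j}/p_z$ over the selected buckets $(j,z)$ containing $i$.

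*Lemma 3.2:* For each $i\in S$ we have $|\hat y_i-y_i|\le\Delta\max\{1,y_i/\ell\}$, except with probability $2e^{-10L}$. The cost is
$$\tilde O\Big(n+|S|+\max_z\,g(z;\Delta,\ell)\min\{n|S|,P(z)\}\Big).$$

*Proof:* The sizes of the buckets of scale $z$ sum to at most $P(z)$. So this scale costs $O(n+p_z\min\{n|S|,P(z)\})$ words in expectation, and there are at most $L$ scales.

The estimate is unbiased and has one independent term per node. Terms with $p_z=1$ are constant, so consider the others.

They satisfy $p_z\ge\kappa z/\Delta$. This follows from the summand $1/n$ if $z\le\Delta/n$, and from the summand $g$ and $\ell\ge\Delta$ otherwise. Hence each such term lies in $[0,2\Delta/\kappa]$. Its variance is at most
$$\frac{x_{i,j}^2}{p_z}\le\frac{\Delta^2}{\kappa}\left(\frac4n+\frac{2x_{i,j}}{\ell}\right).$$
With $\rho=\max\{1,y_i/\ell\}$, the total variance is at most $6\rho\Delta^2/\kappa$. By Bernstein's inequality, the error exceeds $\rho\Delta$ with probability at most $2e^{-\kappa/14}$. ■

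*Theorem 3.3:* For every top-$k$ or interval query there is an algorithm, not depending on $y$, that uses $O(L)$ rounds, errs with probability at most $1/(nuN)$, and has cost $\tilde O(\Phi(y))$ on every input with histogram $y$.

*Proof:* The algorithm makes $O(L^2)$ sampling steps. Each fails for a given item with probability at most $2e^{-10L}$ and never sends more than $\tilde O(nu)$ bits. Failures therefore obey the error bound and contribute negligibly to the cost. We analyze each step assuming that no earlier step has failed.

*1) Discovery.* Consider the following step, with a parameter $\theta>2\tau/3$. Each node reports each item with local count $x\ge3\theta/(4n)$ independently with probability $\min\{1,\kappa x/\theta\}$. Since $3\theta/(4n)>\tau/(2n)$, the expected number of reports is $O(\kappa D)$. An item with $y_i\ge\theta$ has at least $\theta/4$ of its count in eligible local counts, so it is missed with probability at most $e^{-\kappa/4}$.

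The coordinator runs Measure$(S,\theta/32,\theta)$ on the reported set $S$. This gives errors at most $\max\{\theta,y_i\}/32$, at cost $\tilde O(n+D)$ by Lemmas 3.1 and 3.2.

For an interval query we run this step with $\theta=\tau$. For a top-$k$ query we try $\theta=N,\frac34N,(\frac34)^2N,\ldots$ until $k$ estimates are at least $17\theta/16$. This cannot happen while $\theta>\tau$, and it must happen once $\theta\le8\tau/9$. Hence the final value satisfies $2\tau/3<\theta\le\tau$. (If a failure lets $\theta$ fall below $2/3$, the algorithm gives up.)

The items with $\hat y_i\ge7\theta/8$ become *active*. They include every item with $y_i\ge\tau$. Each active item has $y_i\ge27\theta/32>\tau/2$ and error at most $y_i/27$. Its *level* $\ell_i$ is the least power of two that is at least $1.1\hat y_i$, so $y_i\le\ell_i\le4y_i$.

*2) Refinement.* Let $\Delta$ run through the powers of two from $2^{\lceil\log_2N\rceil}$ down to $1/4$. In phase $\Delta$, for each level $\ell\ge\Delta$, run Measure$(S,\Delta,\ell)$ on the active items $S$ of that level. Lower levels keep their estimates. All active items now have error at most $\Delta$, and we retire some of them.

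For an interval query, retire $i$ if some interval contains all nonnegative integers within $\Delta$ of $\hat y_i$, and output that interval. This is correct, and it happens whenever $d_i>2\Delta$.

For a top-$k$ query, we maintain that every top-$k$ set consists of the *accepted* items and $k'$ active items. Initially $k'=k$. In each phase, apply these rules simultaneously and then update $k'$:

- Accept $i$ if fewer than $k'$ other active items have estimates at least $\hat y_i-2\Delta$.
- Reject $i$ if at least $k'$ active items have estimates above $\hat y_i+2\Delta$.

In the first case, fewer than $k'$ other active items have counts at least $y_i$. In the second, $k'$ active items have counts above $y_i$. So the invariant is preserved.

If $y_i-y_{(k+1)}>4\Delta$, then every active item with estimate at least $\hat y_i-2\Delta$, including $i$, has count above $y_{(k+1)}$. There are at most $k'$ such items, so $i$ is accepted. If $y_{(k)}-y_i>4\Delta$, the $k'$ active members of any top-$k$ set cause $i$ to be rejected. After the last phase, rounding gives the remaining counts exactly, and we add the $k'$ largest to the answer.

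*3) Cost of refinement.* An item active in phase $\Delta$ has $d_i\le1+8\Delta\le12\Delta$. For the first phase this follows from (1), and otherwise from the item's survival in phase $2\Delta$. So in a call Measure$(S,\Delta,\ell)$, every $i\in S$ satisfies
$$g(z;d_i,y_i)\ge p:=g(z;\Delta,\ell)/576.$$
Hence $|S|\le A(z,p)$, and Lemma 3.2 bounds the cost of the call by $\tilde O(n+D+R)$. ■

## IV. A Matching Local Lower Bound

*Theorem 4.1:* Let $n\ge5$, and let $y$ have at most $u/2$ positive entries. Every valid protocol for a top-$k$ or interval query has cost $\tilde\Omega(\Phi(y))$ on some input near $y$.

Throughout this section, fix a valid protocol and an integer $C$ that bounds its cost on all inputs near $y$. The *stopped protocol* aborts when it is about to exceed $100C$ bits. On an input near $y$ this has probability at most $0.01$.

Let $M$ be the number of positive entries of $y$. Fix $M$ *spare labels* outside the support of $y$.

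### A. Finding the large items

We use the following theorem of Gronemeier [11] and Jayram [16]. Suppose $t\ge2$ parties hold subsets of a universe of size $r$. The sets are promised to be pairwise disjoint, except possibly for one element that belongs to all of them. Deciding whether this element exists, with constant error below $1/2$, takes $\Omega(r/t)$ bits, even with a shared blackboard.

Let $D_0=\sum_{i:\,y_i>\tau/(2n)}\min\{1,y_i/\tau\}$.

*Lemma 4.2:* $n=O(C)$ and $D_0=\tilde O(C)$.

*Proof:* Say that an answer *flags* a label if it includes it in the top $k$, or assigns it an interval not containing $0$. A correct answer flags only labels with positive counts.

Put all of $y$ on node $n$. Giving another node $3\tau$ copies of a spare label forces that label to be flagged. So each other node is asked for a bit with probability at least $1/3$, and $C\ge(n-1)/3$.

Next, take any input near $y$ and permute its labels uniformly. For fixed coins, the stopped protocol has at most $2^{100C}$ answers. A fixed set of $f$ labels lies in the support with probability at most $2^{-f}$. Therefore
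$$\Pr[\text{the stopped protocol is correct and flags more than }100C+10\text{ labels}]\le2^{-10}.\tag{3}$$
Call an item *large* if it belongs to a fixed top-$k$ set of $y$ or, for an interval query, if $y_i\ge\tau$. A correct answer for $y$ flags at least as many labels as there are large items. By (3), there are $O(C)$ large items.

It remains to bound $\sum y_i/\tau$ over the other items with $y_i>\tau/(2n)$. Obtain $y'$ by doubling those among them with $y_i\le\tau/n$. By (1) and $n\ge5$, the histogram $y'$ satisfies (2).

For the items in question, $t_i=\lfloor\tau/y'_i\rfloor+1$ lies in $[2,n]$. Divide them into at most $L$ groups, within which $t_i$ varies by a factor of at most two. Take a group $G$, and let $t$ be its largest $t_i$. Its items satisfy $\tau/t<y'_i\le4\tau/t$, so it suffices to prove $|G|/t=\tilde O(C)$. We may assume $|G|\ge2t$.

Consider a disjointness instance on $|G|-t$ spare labels, with the parties acting as nodes $1,\ldots,t$. The parties announce their set sizes, using $O(nL)$ bits. These sum to at most $|G|$, so the parties can match all their elements to distinct items of $G$. Each party gives each of its elements the count $y'_i$ of the matched item. Party 1 also holds all unmatched items of $y'$ under their own labels.

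The parties permute the labels with fresh public coins and simulate the stopped protocol. They declare an intersection if it aborts or flags more than $100C+10$ labels. Otherwise parties 1 and 2 use $O(C)$ bits to check whether they share a flagged label, and declare an intersection exactly when they do.

If the sets are disjoint, the input is near $y$, and by (3) the error probability is below $0.35$. If there is a common element, its count exceeds $\tau$, so every correct answer flags it. The error probability is then at most $1/3$. Hence $|G|/t=O(C+nL)=\tilde O(C)$. ■

### B. Two inequalities for random inputs

The remaining bounds hide important items among decoys. A node must either learn which of its items matter or reveal information about the decoys too.

Let $m$ be the largest power of two smaller than $n$, so $m\ge n/2$. Nodes $1,\ldots,m$ are *ordinary*, node $n$ is the *base node*, and any other nodes are empty. The random input has the following parameters: an integer $z\ge1$, a power of two $w\le m$, a number $q\in[0,1/2]$, and numbers $a,b>0$ with $a+bm/w\le M$.

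Divide the ordinary nodes into $m/w$ groups of size $w$. Each spare label $h\in[M]$ independently receives a *type* $T_h$. It is $*$ with probability $a/M$, the name of each particular group with probability $b/M$, and $\bot$ otherwise. Given the types, draw independent bits $X_{h,j}$ for the ordinary nodes, with
$$\Pr[X_{h,j}=1]=\begin{cases}q&\text{if }T_h=*,\\ 1/2&\text{if }T_h\text{ is the group of }j,\\ 0&\text{otherwise.}\end{cases}$$
Node $j$ holds $zX_{h,j}$ copies of label $h$. The input of the base node is a function of $T=(T_1,\ldots,T_M)$, to be specified later.

For the next two lemmas, fix the coins of the stopped protocol. Let $\Pi$ be its transcript, and $\Pi_j$ the part on link $j$. A link transcript of $c$ bits, with their directions, has a prefix-free encoding of length $3c+1$. Thus
$$\sum_{j\le m}H(\Pi_j)\le300C+m=O(C).\tag{4}$$

Let $\delta$ be the Hellinger distance, given by $\delta^2(\mu,\mu')=1-\sum\sqrt{\mu\mu'}$. We use the standard bounds $\mathrm{TV}^2\le2\delta^2\le\mathrm{KL}$. With the triangle inequality they give, for any $\bar\mu$,
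$$\mathrm{KL}(\mu\|\bar\mu)+\mathrm{KL}(\mu'\|\bar\mu)\ge\delta^2(\mu,\mu').\tag{5}$$

Let $\nu^\xi_{h,j}$ be the law of $(T,\Pi)$ when $T_h$ is set to $*$, the bit $X_{h,j}$ is set to $\xi$, and everything else is drawn as above. Define
$$\sigma_{h,j}=\delta^2(\nu^0_{h,j},\nu^1_{h,j}).$$
This measures how well the protocol notices node $j$'s contribution to a label of type $*$.

*Lemma 4.3:* For every ordinary node $j$,
$$\frac1M\sum_h\sigma_{h,j}\le\frac{20\,H(\Pi_j)}{\min\{a,b\}}.$$

*Proof:* Write $X_h=X_{h,j}$, $X=(X_1,\ldots,X_M)$ and $U_h=(X_{<h},T_{>h})$. Let $r$ be the group of $j$. Let $\mu_{c,\xi}$ be the law of $(U_h,\Pi_j)$ when $T_h$ is set to $c$ and $X_h$ to $\xi$; its dependence on $h$ is left implicit.

The pairs $(T_h,X_h)$ are independent, so the chain rule gives
$$H(\Pi_j)\ge I(X;\Pi_j\mid T)\ge\sum_hI(X_h;U_h,\Pi_j\mid T_h),$$
$$H(\Pi_j)\ge I(T;\Pi_j\mid X)\ge\sum_hI(T_h;U_h,\Pi_j\mid X_h).$$
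Each of the outcomes $(r,0)$, $(r,1)$ and $(*,0)$ of $(T_h,X_h)$ has probability at least $\min\{a,b\}/(2M)$. Expand the informations as averages of divergences and apply (5). This yields
$$\sum_h\left[\delta^2(\mu_{r,0},\mu_{r,1})+\delta^2(\mu_{*,0},\mu_{r,0})\right]\le\frac{4M\,H(\Pi_j)}{\min\{a,b\}}.\tag{6}$$

Call $T$, together with the inputs of the nodes other than $j$, the *outside*. Given $U_h$ and the values $c,\xi$, the input of node $j$ is independent of the outside. The law of the former does not depend on $c$, and the law of the latter does not depend on $\xi$. Moreover, the event $\Pi_j=\pi$ is the conjunction of a condition on node $j$ and a condition on the outside. This has two consequences.

First, each value of $\mu_{c,\xi}$ is a function of $c$ times a function of $\xi$. Hence $\delta(\mu_{*,1},\mu_{r,0})=\delta(\mu_{*,0},\mu_{r,1})$. Two applications of the triangle inequality give
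$$\delta(\mu_{*,0},\mu_{*,1})\le2\delta(\mu_{*,0},\mu_{r,0})+\delta(\mu_{r,0},\mu_{r,1}).$$
By Cauchy–Schwarz, $\delta^2(\mu_{*,0},\mu_{*,1})$ is at most five times the $h$-th term of (6).

Second, the law of the outside given $U_h$, $\Pi_j$ and $T_h=*$ does not depend on $\xi$. Since $(T,\Pi)$ is determined by $\Pi_j$ and the outside, data processing gives $\sigma_{h,j}\le\delta^2(\mu_{*,0},\mu_{*,1})$. The lemma follows. ■

*Lemma 4.4:* Suppose $q>0$. Let $\nu$ be the law of $(T,\Pi)$ given $T_h=*$. Let $\nu'$ be the same law when the bits of label $h$ are drawn with probability $q'\in[0,1]$ instead of $q$. Then
$$\mathrm{TV}(\nu,\nu')^2\le100\,\frac{(q-q')^2}{q}\sum_j\sigma_{h,j}.$$

*Proof:* Given $T$, the inputs of the nodes are independent, so the probability of a transcript is a product with one factor per node. Thus, changing $q$ to $q'$ for label $h$ at a set $J$ of nodes multiplies $\nu$ by $\prod_{j\in J}(1+\zeta_j)$, where
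$$\zeta_j=(q'-q)(\nu^1_{h,j}-\nu^0_{h,j})/\nu.$$
Each such product has mean one under $\nu$. Taking $|J|=1,2$ shows that the $\zeta_j$ have mean zero and are orthogonal. Since $\nu\ge q(\nu^0_{h,j}+\nu^1_{h,j})$,
$$\mathbf E\zeta_j^2\le\frac{(q-q')^2}q\sum\frac{(\nu^1_{h,j}-\nu^0_{h,j})^2}{\nu^1_{h,j}+\nu^0_{h,j}}\le\frac{4(q-q')^2}q\,\sigma_{h,j}.$$

We also have, pointwise,
$$1-\prod_j(1+\zeta_j)\le\Big|\sum_j\zeta_j\Big|+4\sum_j\zeta_j^2.$$
If some $|\zeta_j|>1/2$, the right side exceeds one. Otherwise the inequality follows from $\ln(1+\zeta)\ge\zeta-\zeta^2$.

The expectation of the positive part of the left side is $\mathrm{TV}(\nu,\nu')$. With $\chi=\sum_j\mathbf E\zeta_j^2$, we obtain $\mathrm{TV}(\nu,\nu')\le\min\{1,\sqrt\chi+4\chi\}\le5\sqrt\chi$. ■

### C. Placing the random input near $y$

Let $V_i(z)=\min\{nz^2,zy_i\}$, which is at least $z^2w_i(z)$. Call $z$ *safe* for item $i$ if
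$$4L\sqrt{V_i(z)}\le e_i.$$
At a safe scale, an item can be cut into random pieces of size $z$ while still satisfying (2) with high probability. The scale $1$ is always safe, and so is any scale below a safe one.

*Lemma 4.5:* Let $z$ be safe for all items of a set $\mathcal B$, and let $W=\sum_{i\in\mathcal B}w_i(z)$.

(a) If $z=3\tau$, then $W=\tilde O(C)$.

(b) Let $0<p\le1$. Let $\mathcal A$ be a set of items, possibly overlapping $\mathcal B$, for which $z$ is safe and
$$V_i(z)\ge pe_i^2,\qquad e_i\le\min\{y_i,nz\}/48.$$
Then $p\min\{n|\mathcal A|,W\}=\tilde O(C)$.

*Proof:* Assume $W>0$, and in (b) that $\mathcal A\neq\emptyset$. Discard the items of $\mathcal B$ with $w_i(z)=0$. For the others, round $\min\{w_i(z),m\}$ down to a power of two. Keeping only the items with a suitable rounded value $w$, we have $w|\mathcal B|\ge W/(2L)$. Set $b=w|\mathcal B|/(400m)$.

A label whose type is a group is a *decoy*. The expected number of decoys is $|\mathcal B|/400$. The base node matches the decoys to distinct items of $\mathcal B$ by a fixed rule. It holds $y_i-z\lfloor w/2\rfloor$ copies of a decoy matched to $i$, and it holds the unmatched items of $y$ under their own labels. If the required matching does not exist, it simply holds $y$. Since $zw\le y_i$, a decoy matched to $i$ always has global count in $[y_i/2,2y_i]$.

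By Bernstein's inequality, a binomial variable with mean at most $w_i(z)$, where $w_i(z)\ge1$, is within $(L-1)\sqrt{w_i(z)}$ of its mean except with probability $2e^{1-L}$. Safety gives $zL\sqrt{w_i(z)}\le e_i/4$. So, except with probability $0.01$, this concentration holds for all matched labels, and every matched decoy satisfies (2).

*(a)* Take $q=0$ and $a=M/2$, and leave the labels of type $*$ empty. Fix $h$ and $j$, and set $T_h=*$. By Markov's inequality and the preceding paragraph, the input is near $y$ with probability at least $0.98$.

On such an input, label $h$ must not be flagged. If $X_{h,j}$ is changed to $1$, its count becomes $3\tau$ and it must be flagged. For a top-$k$ query this holds because fewer than $k$ other counts exceed $2\tau$.

The probability that the stopped protocol flags $h$ or aborts therefore rises from at most $1/3+0.03$ to at least $2/3-0.02$. Averaging over the coins, $\mathbf E\sigma_{h,j}=\Omega(1)$. Lemma 4.3 and (4) give $C=\Omega(mb)=\tilde\Omega(W)$.

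*(b)* We proceed in three steps.

*1) The input.* For $i\in\mathcal A$, safety and $e_i\le y_i/48$ imply $z\le y_i$, and hence $e_i\ge4Lz$. It follows that
$$w_i(z)\ge\tfrac12\min\{n,y_i/z\}\ge24e_i/z\ge96L.$$
At the loss of a factor $L$ in $|\mathcal A|$, assume that one power of two $s$ satisfies $w_i(z)/8<s\le w_i(z)/4$ for all $i\in\mathcal A$. Put $t=3\max_{i\in\mathcal A}e_i/z$. Considering the item that attains this maximum gives
$$t\le s\le m/2,\qquad s/t^2\ge p/144.\tag{7}$$

Take $q=s/m$ and $a=|\mathcal A|/400$. The base node now also matches the labels of type $*$ to items of $\mathcal A$, using no item twice overall. It holds $y_i-zs$ copies of such a label matched to $i$.

Fix $h$ and set $T_h=*$. With probability at least $0.99$, there are fewer than $|\mathcal A|/2$ other labels of type $*$ and fewer than $|\mathcal B|/2$ decoys. Then at most $|\mathcal A\cup\mathcal B|$ labels need items, and the matching exists by Hall's theorem. With the concentration bound, the input is near $y$ with probability at least $0.98$. So the protocol aborts with probability at most $0.03$.

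Let $\nu^+$ and $\nu^-$ be the laws in Lemma 4.4 for $q'=(s+t)/m$ and $q'=(s-t)/m$. Let $i$ denote the item matched to $h$. Under either law, with probability at least $0.98$, the matching exists, all other items satisfy (2), and the count of $h$ is at least $y_i+2e_i$ or at most $y_i-2e_i$, respectively. Call these the *high* and *low* cases.

*2) The two cases need different answers.* We define disjoint events $E^+$ and $E^-$, determined by $T$ and the answer. A correct answer will imply $E^+$ in the high case and $E^-$ in the low case.

For an interval query, let $E^+$ say that the interval given to $h$ contains a number at least $y_i+d_i$. Let $E^-$ say that it contains a number at most $y_i-d_i$. These events are disjoint by the definition of $d_i$.

For a top-$k$ query, let $E^+$ say that the answer includes $h$, and $E^-$ that it excludes $h$. Here $d_{i'}\le d_i+|y_{i'}-y_i|$ for every item $i'$. So by (2), an item with $y_{i'}\le2y_i$ moves by less than
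$$(d_i+|y_{i'}-y_i|)/4+e_i/2.$$
Fewer than $k$ items start above $y_i+d_i$, and all the remaining items other than $i$ end below $y_i+2e_i$. Thus $h$ must be included in the high case.

At least $k$ items other than $i$ start above $y_i-d_i$, and they all end above $y_i-2e_i$. For those starting above $2y_i$, this holds because they lose at most half their count. Thus $h$ must be excluded in the low case.

*3) The cost.* Average over the coins. Under $\nu^\pm$, the event "$E^\pm$ or abort" has probability at least $2/3-0.02$. Under $\nu$, the probabilities of these two events sum to at most $1.03$. Hence
$$\mathbf E\left[\mathrm{TV}(\nu,\nu^+)+\mathrm{TV}(\nu,\nu^-)\right]\ge1/4.$$
Lemma 4.4 now gives $\mathbf E\sum_j\sigma_{h,j}=\Omega(ms/t^2)$ for every $h$. By Lemma 4.3, (4) and (7),
$$C=\Omega(pm\min\{a,b\})=\tilde\Omega(p\min\{n|\mathcal A|,W\}).\qquad\blacksquare$$

### D. Proof of Theorem 4.1

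We always have $\Phi(y)\le n+3nD_0$. So Lemma 4.2 suffices if $n<(400L)^2$, and we assume otherwise.

For an item with $y_i\ge1$, let $z_i$ be its largest safe power of two. Since $V_i(2z_i)\le4V_i(z_i)$,
$$V_i(z_i)>e_i^2/(64L^2).\tag{8}$$

*1) Unsafe items.* We claim that, for every $z$, the items for which $z$ is unsafe contribute $\tilde O(C)$ to $P(z)$. A contributing item has $z_i<z\le y_i$ and $e_i^2<16L^2zy_i$.

Suppose first that $e_i>y_i/48$. Then $w_i(z)\le y_i/z=O(L^2)$. Also $\tau-y_i\le e_i<4Ly_i$, so $y_i>\tau/(5L)$. There are at most $5LD_0=\tilde O(C)$ such items.

For the remaining items, (8) gives $e_i<8L\sqrt n\,z_i\le nz_i/48$. Group them by $z_i$, which takes at most $L$ values. Apply Lemma 4.5(b) to each group at its own scale, with $\mathcal A=\mathcal B$ equal to the group and $p=1/(64L^2)$. Since $w_i(z)\le w_i(z_i)\le n$, each group contributes $\tilde O(C)$. This proves the claim.

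*2) The term $D$.* The claim and Lemma 4.5(a) give $P(3\tau)=\tilde O(C)$. Separating the items at $y_i=3\tau$, we get
$$D\le3D_0+6P(3\tau)=\tilde O(C).$$

*3) The term $R$.* Fix $z\le N$ and $p$, and let $\mathcal B$ be the set of items for which $z$ is safe. By the claim, it suffices to bound $p\min\{nA(z,p),\sum_{\mathcal B}w_i(z)\}$.

Assign to each item counted by $A(z,p)$ the scale $z$ if it is safe, and $z_i$ otherwise. Some scale $z'\le z$ is assigned to a set $\mathcal A$ of at least $A(z,p)/L$ items. Put $p'=p/(64L^2)$.

Every $i\in\mathcal A$ has $V_i(z')\ge p'e_i^2$. If $z$ is unsafe for $i$, this follows from (8). Otherwise it follows from $V_i(z)\ge pd_i^2$ and $e_i\le d_i+4L\sqrt{V_i(z)}$.

The scale $z'$ is safe for $\mathcal A\cup\mathcal B$, and $w_i(z')\ge w_i(z)$. It therefore suffices to bound
$$F=p'\min\Big\{n|\mathcal A|,\sum_{i\in\mathcal B}w_i(z')\Big\}.$$
Recall that $|\mathcal A|\le2D$. There are three cases.

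- If some $i\in\mathcal A$ has $e_i>nz'/48$, then $p'=O(1/n)$ and $F=O(D)$.
- If some $i\in\mathcal A$ has $e_i>y_i/48$, then $p'\le g(z';e_i,y_i)$, and Lemma 3.1 gives $F=O(D)$.
- Otherwise Lemma 4.5(b) gives $F=\tilde O(C)$.

Thus $n$, $D$ and $R$ are all $\tilde O(C)$. ■

## V. Zipf Data

Fix $\alpha>0$; constants in this section may depend on it. Let $\tau\ge n\ge5$ and $y_i=\lfloor\tau(k/i)^\alpha\rfloor$, with $u$ large enough that at most half of these counts are positive. The query is either top-$k$ or the iceberg query with threshold $\tau$. Write
$$\gamma_0=\frac{\max\{2,\alpha+1\}}{\alpha+2},\qquad\gamma=\max\{\gamma_0,\,1/\alpha-1\}.$$

*Theorem 5.1:* The algorithm of Section III has cost $\tilde O(n+kn^\gamma)$ on every input near $y$. Every valid protocol has cost $\tilde\Omega(n+kn^\gamma)$ on some input near $y$.

*Proof:* *1) Upper bound.* Let $y'$ satisfy (2), and use primes for its parameters. We have $y'_i\le2\tau(k/i)^\alpha$ and $\tau/2\le\tau'\le2\tau$. Put $\beta=\max\{0,1-1/\alpha\}$ and $s=\tau/z$. Comparing sums with integrals gives
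$$D'=\tilde O(kn^{|1/\alpha-1|})=\tilde O(kn^\gamma),\qquad P'(z)=\tilde O(kn^\beta s^{1/\alpha}).$$

Consider the items counted by $A'(z,p)$. If one has $y'_i\ge2\tau'$, then $d'_i\ge y'_i/2$, and Lemma 3.1 bounds the corresponding term of $R'$ by $O(D')$. Otherwise let $\eta\tau$ be their largest gap. Then $p\le\min\{1,4/(s\eta^2)\}$.

To count these items, put $\omega=\tau/k+L\sqrt n$. By (2), every item satisfies $|y'_i-y_i|\le|y_i-\tau|/4+O(\omega)$. In particular, $|\tau'-\tau|=O(\omega)$. Since $d'_i\ge|y'_i-\tau'|$, each counted item has $|y_i-\tau|=O(\eta\tau+\omega)$.

A counted item also has $y_i\ge\tau/8$, so $i=O(k)$. In this range $\tau(k/i)^\alpha$ decreases at rate $\Omega(\tau/k)$. Hence
$$A'(z,p)=O(1+k\eta+kL/\sqrt n).$$
The term of $R'$ is therefore $\tilde O(n+k\sqrt n+kF)$, where
$$F=\min\{1,(s\eta^2)^{-1}\}\cdot\min\{n\eta,\,n^\beta s^{1/\alpha}\}.$$
Bound each minimum by a weighted geometric mean. With $\lambda=1/(\alpha+2)$,
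$$F\le(s\eta^2)^{-\lambda}(n\eta)^{2\lambda}(n^\beta s^{1/\alpha})^{1-2\lambda}=n^{\gamma_0}.$$
Theorem 3.3 gives the upper bound.

*2) Lower bound.* All items with $i\le kn^{1/\alpha}$ have $y_i>\tau/(2n)$, so $D=\Omega(kn^{1/\alpha-1})$.

Take $\eta=n^{\gamma_0-1}\ge n^{-1/3}$ and $z=\lceil\eta^2\tau\rceil$. If $\eta k<1$, then $kn^{\gamma_0}<n$ and the term $n$ of $\Phi$ suffices. Otherwise $\Omega(\eta k)$ items just above the threshold have $d_i=O(\eta\tau)$. They satisfy $g(z;d_i,y_i)=\Omega(1)$.

It remains to check that $P(z)=\Omega(n\eta k)$. For $\alpha\le1$, the number of items with $y_i\ge z$ is $\Omega(k\eta^{-2/\alpha})=\Omega(n\eta k)$. For $\alpha>1$, every $i\le\eta k$ has $y_i/z=\Omega(\eta^{-\alpha-2})=\Omega(n)$. So $R=\Omega(n\eta k)=\Omega(kn^{\gamma_0})$, and Theorem 4.1 applies. ■

For $\alpha>1/2$ we have $\gamma<1$. The next theorem shows that this saving requires randomization.

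*Theorem 5.2:* If $n\ge(400L)^2$, every valid deterministic protocol has cost $\Omega(nk)$ on some input near $y$.

*Proof:* For bounded $k$, use Lemma 4.2. Otherwise form $a=\Omega(k)$ disjoint pairs $(i,i')$ with $y_i/\tau\in[1.01,1.02]$ and $y_{i'}/\tau\in[0.98,0.99]$.

Let $m$ be as in Section IV, and let $z=\lfloor\tau/n\rfloor$. The base node holds $y$, with $zm/2$ removed from each paired item. Each ordinary node has one bit per pair, which determines the member of the pair that receives $z$ copies.

By Hoeffding's inequality, at least half of the choices of bits move every count by at most $zL\sqrt m\le\tau/400$. These inputs are near $y$, and their answers include each $i$ and exclude each $i'$. If their cost is at most $C$, one of their transcripts arises for at least a $2^{-C-1}$ fraction of all choices.

The choices giving this transcript form a product set over the nodes, in which at most $C+1$ bits are constant. If $C+1<am/4$, some pair has fewer than $m/4$ constant bits. Each of the other nodes can then choose an input within the product set that favors $i'$. This moves more than $zm/4\ge\tau/16$ from $y_i$ to $y_{i'}$. The answer is unchanged and is now wrong. ■

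## VI. Remarks and Open Problems

For additive error $\varepsilon N$, we have $d_i=\Omega(\varepsilon N)$ and $P(z)\le N/z$. These give $\Phi=O(n+\min\{\sqrt n/\varepsilon,1/\varepsilon^2\})$, so Theorem 3.3 recovers the bound of [13] up to polylogarithmic factors. If all counts are $O(\varepsilon N)$, Lemma 3.1 improves this to $\Phi=O(n+1/\varepsilon)$.

Some perturbation is necessary in Theorem 4.1. Consider an iceberg query with $\tau>n$, and $k$ items of count exactly $\tau-1$. Then $\Phi\ge nk$. However, a protocol can use random linear hashes to test whether all global counts are multiples of $\tau-1$, with $\tilde O(n)$ bits. If they are, constant relative accuracy settles the query; otherwise the protocol collects all the data. It is valid and costs only $\tilde O(n+k)$ on this histogram.

Our general result compares the algorithm at $y$ with the worst cost of a competitor near $y$. It does not assert that $\Phi$ is constant on this neighborhood, since many small items may cross the cutoff in $D$. For Zipf data, Theorem 5.1 gives both bounds on the same set of inputs.

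Three questions remain. We have not tried to minimize the logarithmic factors, and we do not know whether a constant ratio is possible. We also do not know whether a constant number of rounds suffices for every histogram. Finally, Lemma 4.3 charges each link separately for what its node learns, so a network with broadcast will need a different cost measure.
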